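# The Optimal Basin of Attraction in Ill-Conditioned Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex methods for low-rank matrix estimation are usually analyzed from an initial point near the ground truth. Suppose that the loss is strongly convex and smooth over matrices of rank $2r$, with condition number $\kappa_f$. Scaled gradient descent then converges in $O(\kappa_f\log(1/\epsilon))$ iterations from a distance of order $\sigma_r/\sqrt{\kappa_f}$, where $\sigma_r$ is the smallest nonzero singular value of the rank-$r$ target. Such a guarantee describes one algorithm. It does not say how good an initial point has to be.

This paper determines the largest basin of attraction available to any first-order algorithm, for every spectrum of the target, up to universal constants. The answer is governed by an effective rank $r_{\rm eff}(D)$, which measures the clusters of comparable singular values that an initial error $D$ leaves unresolved. Let the loss be well behaved up to rank $k\ge 2r$. If $\kappa_f r_{\rm eff}(D)\le ck$, an accelerated scaled gradient method halves the error every $O(\sqrt{\kappa_f})$ iterations. If $\kappa_f r_{\rm eff}(D)\ge Ck$, every algorithm needs $\exp(\Omega(n/\kappa_f))$ queries to halve it once. In particular, the known basin can be enlarged by a factor of order $\sqrt r$, and an ill-conditioned target can be easier to find than a well-conditioned one. For matrix sensing with a correlated Gaussian design, $O(n(r+\kappa_f r_{\rm eff}(D)))$ measurements suffice. We prove a matching lower bound for low-degree polynomial tests, and show that nuclear norm minimization can require order $nr\kappa_f$ measurements for every spectrum.

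## 1 Introduction

Many problems in signal processing and machine learning ask for a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ that minimizes a loss $f$. When data are scarce, $f$ is well behaved only on matrices of low rank. The standard assumption is that

$$\frac\mu2\|Y-X\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac L2\|Y-X\|_F^2\tag{1}$$

for all $X,Y$ of rank at most $k$. Two condition numbers then enter. One is $\kappa_f=L/\mu$. The other is $\kappa=\sigma_1/\sigma_r$, where $\sigma_1\ge\dots\ge\sigma_r>0$ are the singular values of $X_\star$.

Tong, Ma and Chi [TMC21] showed that preconditioning removes $\kappa$ from the local convergence rate. Under (1) with $k=2r$, scaled gradient descent (`ScaledGD`) reaches error $\epsilon\sigma_r$ in $O(\kappa_f\log(1/\epsilon))$ iterations, provided the initial error is at most a constant times $\sigma_r/\sqrt{\kappa_f}$. They asked whether this basin can be enlarged, and whether momentum can improve the dependence on $\kappa_f$. Behind both questions is one about the problem itself: *how close must an initial point be for some efficient algorithm to succeed, and how does the answer depend on the two kinds of conditioning?*

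### 1.1 Clusters matter: the effective rank

The answer depends on how many singular values have about the same size. Define

$$\pi_i:=\#\{l\le i:\sigma_l\le2\sigma_i\},\qquad r_{\rm eff}(D):=\max_{1\le i\le r}\Big(\pi_i\wedge\frac{D^2}{\sigma_i^2}\Big).\tag{2}$$

We prove that, for $k\ge2r$, the boundary of tractability from initial error $D$ lies at

$$\kappa_f\,r_{\rm eff}(D)\asymp k.$$

On one side, the problem can be solved at Nesterov's rate. On the other, it needs exponentially many queries in high dimension. Table 1 compares this with earlier guarantees. There are three main consequences.

- *The optimal basin.* Under the assumption of [TMC21], there is a basin of radius of order $\sigma_r\sqrt{r/\kappa_f}$ on which the iteration count scales as $\sqrt{\kappa_f}$. No algorithm has a basin of larger order when $\kappa\le2$ and $\kappa_f$ exceeds a constant. The same is true for every spectrum when $\kappa_f$ exceeds a constant times $r$.
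- *An ill-conditioned target can offset an ill-conditioned loss.* For geometrically spaced singular values, $r_{\rm eff}(\infty)\asymp1+r/\log(2\kappa)$. With $k=2r$, the threshold for convergence from an arbitrary starting point is therefore $\kappa_f\asymp r\wedge\log(2\kappa)$.
- *The value of a warm start in samples.* With a Gaussian design whose covariance has condition number $\kappa_f$, order $n(r+\kappa_f r_{\rm eff}(D))$ measurements suffice for efficient recovery. A low-degree lower bound indicates that the second term is necessary, although order $nr$ measurements identify $X_\star$.

| Algorithm | Rank $k$ in (1) | Initial error | Gradients per halving of the error |
|---|---|---|---|
| Factored GD [PKCS18] | $O(r)$ | local | $\kappa\kappa_f$ |
| `ScaledGD` [TMC21] | $2r$ | $\sigma_r/\sqrt{\kappa_f}$ | $\kappa_f$ |
| Hard thresholding [JTK14] | $\kappa_f^2r$ | any | $\kappa_f$ |
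| Reciprocal thresholding [LB18] | $\kappa_fr$ | any | $\kappa_f$ |
| Theorem 1 | $2r$ | $\sigma_r\sqrt{r/\kappa_f}$ | $\sqrt{\kappa_f}$ |
| Theorem 1 | $\ge r+C\kappa_fr_{\rm eff}(D)$ | $D$ | $\sqrt{\kappa_f}$ |
| Any algorithm (Theorem 2) | $\le c\kappa_fr_{\rm eff}(D)$ | $D$ | $\exp(\Omega(n/\kappa_f))$ |

*Table 1: Guarantees for general loss functions, up to constant factors.*

### 1.2 Related work

The closest work is [TMC21, Theorem 4]. Later studies of `ScaledGD` treat overparameterization [ZFZ21], random initialization [XSCM23] and the sample complexity under isotropic Gaussian designs [LH26].

For general losses, global guarantees require a rank that grows with $\kappa_fr$ or $\kappa_f^2r$ [JTK14, LB18, AS22]. Lower bounds are known for particular algorithm families, including thresholding operators [LB18] and greedy or local search [AS21]. Landscape analyses give sharp conditions for the absence of spurious local minima, globally [Zha22, MZ26] and near the ground truth [ZSL19, ZZ20]. The question of how many samples a good initial point is worth was posed in [ZZ20]. A spurious local minimum obstructs local search in one parameterization, whereas our query lower bound applies to all algorithms.

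Momentum for sparse and low-rank problems was studied in [KK18, LL20]. Low-rank updates for convex problems over the nuclear norm ball appear in [AHHL17, Gar25]. Our outer scheme is Nesterov's method in the form of [AT06]. Its tendency to accumulate errors [DGN14] is the main obstacle to keeping the iterates low-rank.

Decaying coefficients are known to help greedy sparse recovery [DW10], and spectral gaps drive the deflation scheme of [HW14]. Our sensing lower bound uses the low-degree method [KWB19]. It builds on the idea, from sparse regression, of hiding the signal in a low-variance direction of the design [BB20, KKMR24, BDT24]. Here the signal must remain hidden even after a warm start is revealed.

### 1.3 Paper organization and notation

Section 2 states the algorithm and the results. Section 3 outlines the proofs, and Section 4 concludes. Complete proofs are in the appendices.

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The Euclidean norm of the top $j$ singular values of $M$ is $\|M\|_{F,j}$. The map $\mathcal H_t$ keeps the singular components whose singular values exceed $t$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The constants $c,c_1,C_2,\dots$, and those hidden by $\lesssim$ and $\asymp$, are positive and universal.

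## 2 The Basin of Attraction for Low-Rank Matrix Estimation

### 2.1 Assumptions and error metric

Let $\mathcal F_k(\mu,L)$ be the class of differentiable functions on $\mathbb R^{n\times n}$ that satisfy (1) for all pairs of rank at most $k$. Errors are measured in the Frobenius norm. To allow for noise, set

$$\xi:=\|\nabla f(X_\star)\|_{F,k+r},$$

which is zero when $X_\star$ minimizes $f$.

The function $r_{\rm eff}$ is nondecreasing. It satisfies $r_{\rm eff}(D)\le r\wedge(D^2/\sigma_r^2)$, with equality if $\kappa\le2$ or $D\le\sigma_r$. Its limit $r_{\rm eff}(\infty)=\max_i\pi_i$ is the size of the largest cluster, and lies between $r/(1+\log_2\kappa)$ and $r$.

### 2.2 Optimizing general loss functions

**Algorithm.** The method has a parameter $s>0$ and runs in stages. A stage receives a matrix $X_{\rm in}$ and a bound $D$ on its error. It sets

$$\bar\sigma=\frac D{\sqrt s},\qquad T=\lceil64\sqrt{\kappa_f}\rceil,\qquad\theta=\frac{\bar\sigma}{208\,T},\qquad b=\Big\lfloor\frac{8D^2}{\theta^2}\Big\rfloor+1 .$$

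The *anchor* is $\bar X=\mathcal H_{\bar\sigma/2}(X_{\rm in})$, with compact SVD $U\Sigma V^\top$, possibly empty. Put $P=I-UU^\top$ and $Q=I-VV^\top$.

Iterates are triples $x=(B,C,N)$, where $B,C$ have the shape of $U,V$ and $N$ is a low-rank matrix. Define

$$\operatorname{lin}(x)=\bar X+BV^\top+UC^\top+N,$$

$$\operatorname{mat}(x)=\operatorname{lin}(x)+B\Sigma^{-1}C^\top=(U\Sigma+B)\Sigma^{-1}(V\Sigma+C)^\top+N.$$

We use three operations.

- *Projection.* $\Pi$ is the Euclidean projection of $(B,C)$ onto the ball $\|B\|_F^2+\|C\|_F^2\le4D^2$.
- *Shrinkage.* For $M$ with SVD $\sum_im_iu_iv_i^\top$, let $\vartheta=\theta\vee(m_b/2)$, where $m_b=0$ if $b>n$. Set
$$\mathcal S(M)=\sum_{i\le b:\ m_i\ge2\vartheta}(m_i-\vartheta)u_iv_i^\top .$$
- *Mixing.* For $x=(B,C,N)$ and $z=(B',C',N')$, let $\operatorname{mix}_\tau(x,z)=(B^+,C^+,N^+)$, where
$$(B^+,C^+)=(1-\tau)(B,C)+\tau(B',C'),\qquad N^+=(1-\tau)N+\tau N'+\tau\mathcal H_\theta(J),$$
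$$J=(1-\tau)(B-B')\Sigma^{-1}(C-C')^\top-B'\Sigma^{-1}C'^\top .$$

> **Algorithm 1: Accelerated scaled gradient descent.**
>
> *One stage.* Start from $x_0=z_0=(0,0,0)$, and write $z_t=(B_t,C_t,N_t)$. For $t=0,\dots,T-1$, set $\tau_t=2/(t+2)$ and $a_t=(t+1)/(16L)$, and compute
> $$\begin{aligned}y_t&=\operatorname{mix}_{\tau_t}(x_t,z_t),\qquad G_t=\nabla f(\operatorname{mat}(y_t)),\\ (B_{t+1},C_{t+1})&=\Pi\big(B_t-a_tG_tV,\ C_t-a_tQG_t^\top U\big),\\ N_{t+1}&=\mathcal S(N_t-a_tPG_tQ),\\ x_{t+1}&=\operatorname{mix}_{\tau_t}(x_t,z_{t+1}).\end{aligned}$$
> Return $\operatorname{mat}(x_T)$.
>
> *Outer loop.* Set $\widehat X_0=X_{\rm init}$. Obtain $\widehat X_{\ell+1}$ by running one stage with $X_{\rm in}=\widehat X_\ell$ and $D=2^{-\ell}D_0$.

To see the connection with `ScaledGD`, let $\bar R=V\Sigma^{1/2}$. The step in $B$ moves the left factor $(U\Sigma+B)\Sigma^{-1/2}$ by $-a_tG_t\bar R(\bar R^\top\bar R)^{-1}$. This is a scaled gradient step with the other factor frozen at the anchor. The component $N$ collects directions that the anchor has missed. Each iteration uses one gradient, one top-$b$ SVD and operations on thin matrices. The algorithm does not use $r$.

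**Theoretical guarantees.** The first theorem describes the inside of the basin.

**Theorem 1.** *Let $f\in\mathcal F_k(\mu,L)$, and let $X_\star$ have rank $r<k$. Suppose that $\|X_{\rm init}-X_\star\|_F\le D_0$ and*

$$r_{\rm eff}(D_0)\le s\le c_1\frac{k-r}{\kappa_f}.$$

*Then for every $\ell\ge0$ with $2^{-\ell}D_0\ge9\xi/\mu$, Algorithm 1 satisfies*

$$\|\widehat X_\ell-X_\star\|_F\le2^{-\ell}D_0 .$$

*It computes $\widehat X_\ell$ from $\ell\lceil64\sqrt{\kappa_f}\rceil$ gradients, all evaluated at matrices of rank at most $k$.*

For $k=2r$, the theorem applies whenever $D_0\le\sigma_r\sqrt{c_1r/\kappa_f}$. It applies to every $D_0$ if the largest cluster has size at most $c_1r/\kappa_f$.

The second theorem describes the outside. A *query* returns $f(X)$ and $\nabla f(X)$ at a matrix $X$ of any rank.

**Theorem 2.** *Fix $\sigma_1\ge\dots\ge\sigma_r>0$, $0<\mu\le L$, $k\ge r$ and $n\ge C_2k$. Suppose that $D\in(0,\infty]$ satisfies*

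$$r_{\rm eff}(D)\ge C_2\frac k{\kappa_f}.$$

*Then there are a rank-$r$ matrix $X_{\rm init}$, a number $0<\delta\le D$ and a distribution over $f\in\mathcal F_k(\mu,L)$ with the following properties.*

1. *Each $f$ has a unique minimizer $X_\star$. Its nonzero singular values are $\sigma_1,\dots,\sigma_r$, and $\|X_{\rm init}-X_\star\|_F=\delta$.*
2. *Every randomized algorithm that makes at most $q$ queries outputs a matrix within $\delta/2$ of $X_\star$ with probability at most $2(q+1)e^{-c_2n/\kappa_f}$.*

The algorithm may know $X_{\rm init}$, the spectrum and the distribution, and may use unlimited computation. For $k\ge2r$, the conditions in Theorems 1 and 2 are complementary up to a universal constant.

**Remark 1.** The factor $\sqrt{\kappa_f}$ cannot be improved in general. Let $\varphi$ be any $\mu$-strongly convex, $L$-smooth function on $\mathbb R^n$. Then $f(X)=\varphi(Xe_1-e_1)+\frac\mu2\|X-Xe_1e_1^\top\|_F^2$ belongs to every $\mathcal F_k(\mu,L)$. After rescaling $\varphi$, its minimizer has rank one and is arbitrarily close to $e_1e_1^\top$. The classical high-dimensional lower bound [NY83] therefore applies inside the basin.

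### 2.3 Matrix sensing

We next consider an explicit least-squares loss, where the algorithm sees all the data. Suppose that we observe

$$y_i=\langle A_i,X_\star\rangle,\qquad A_i\overset{\rm iid}\sim\mathcal N(0,\Gamma),\qquad i=1,\dots,m.\tag{3}$$

Here $\Gamma$ is an unknown covariance operator on $\mathbb R^{n\times n}$ with $\mu I\preceq\Gamma\preceq LI$, and $\kappa_f=L/\mu$.

**Algorithm.** Apply Algorithm 1 to $f(X)=\frac1{2m}\sum_i(\langle A_i,X\rangle-y_i)^2$, with $(\mu/16,16L)$ in place of $(\mu,L)$.

**Theoretical guarantees.**

**Theorem 3.** *Suppose that $\|X_{\rm init}-X_\star\|_F\le D_0$, $s\ge r_{\rm eff}(D_0)$ and $m\ge C_3n(r+\kappa_fs)$. With probability $1-O(e^{-cm})$, one has $\|\widehat X_\ell-X_\star\|_F\le2^{-\ell}D_0$ for all $\ell\ge0$. Each stage uses $O(\sqrt{\kappa_f})$ gradients.*

Convex relaxation gains nothing from the spectrum.

**Proposition 1.** *For every rank-$r$ matrix $X_\star$ there is a covariance $\mu I\preceq\Gamma\preceq LI$ with the following property. If $m<(nr\kappa_f/8)\wedge(n^2/16)$, then with probability $1-O(e^{-cm})$, the matrix $X_\star$ does not minimize $\|X\|_*$ subject to $\langle A_i,X\rangle=y_i$ for all $i$.*

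Thus, for spectra with bounded clusters and $n\gtrsim r\kappa_f$, Algorithm 1 started from zero improves on nuclear norm minimization by a factor of order $r\wedge\kappa_f$ in sample size.

The last theorem concerns sample sizes below that of Theorem 3. There, low-degree tests cannot reliably tell a wrong initial point from a correct one observed with noise.

**Theorem 4.** *Fix $\sigma_1\ge\dots\ge\sigma_r>0$, $n\ge4r$ and $D\in(0,\infty]$. Suppose that*

$$nr\le m\le c_4\,n\kappa_f\,r_{\rm eff}(D).$$

*There are a rank-$r$ matrix $X_{\rm init}$, a covariance $\Gamma_0$, numbers $0<\delta\le D$ and $\varsigma\ge\sqrt\mu\,\delta$, and a distribution over pairs $(X_\star,\Gamma)$ for which the following holds. Each $X_\star$ has the given spectrum and lies at distance $\delta$ from $X_{\rm init}$, and $\mu I\preceq\Gamma\preceq LI$.*

*Let $\mathbb P$ be the law of $2m$ samples from (3), after drawing $(X_\star,\Gamma)$. Let $\mathbb Q$ be the law of $2m$ samples with $A_i\sim\mathcal N(0,\Gamma_0)$ and $y_i=\langle A_i,X_{\rm init}\rangle+\varsigma g_i$, where the $g_i$ are independent standard Gaussians. Then every polynomial $\Psi$ of degree at most $c_4n^3/m^2$ in the data satisfies*

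$$(\mathbb E_{\mathbb P}\Psi)^2\le3e^{r^2}\,\mathbb E_{\mathbb Q}\Psi^2 .$$

Recovery would solve this testing problem. Suppose that an estimator has error at most $\delta/(2\sqrt{\kappa_f})$ from the first $m$ samples under $\mathbb P$. Its residuals on the other $m$ samples then have variance at most $\varsigma^2/4$. Under $\mathbb Q$, their variance is at least $\varsigma^2$.

For fixed $r$ and $m\le n^{3/2-\eta}$, Theorem 4 bounds the advantage by a constant up to degree of order $n^{2\eta}$. This is the usual low-degree evidence for computational hardness. Unlike Theorem 2, it is not a statement about all algorithms.

## 3 Proof Sketch

### 3.1 Proof outline for convergence

Fix a stage with $\|X_{\rm in}-X_\star\|_F\le D$ and $r_{\rm eff}(D)\le s$. The spectrum enters only through the following lemma. It says that the part of $X_\star$ missed by the tangent space at the anchor has small nuclear norm.

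**Lemma 1.** *The anchor has rank at most $r+4s$, and*

$$\|PX_\star Q\|_*\le\frac{6D^2}{\bar\sigma},\qquad\|X_\star-PX_\star Q-\bar X\|_F\le D,\qquad\|X_\star-\bar X\|_F^2\le14D^2 .$$

An exact convex combination of iterates could double their rank. Mixing avoids this, at the price of an error that is small in both the spectral and the nuclear norm.

**Lemma 2.** *Suppose that the $(B,C)$-components of $x$ and $z$ have norm at most $2D$. Then*

$$\operatorname{mat}(\operatorname{mix}_\tau(x,z))=(1-\tau)\operatorname{mat}(x)+\tau(\operatorname{lin}(z)+E),$$

*where $\|E\|_{\rm op}\le\theta$ and $\|E\|_*\le20D^2/\bar\sigma$. Moreover, $\operatorname{rank}\mathcal H_\theta(J)\le20D^2/(\bar\sigma\theta)$.*

We then add to Nesterov's potential a charge of $\theta^2$ for every unit of rank produced by $\mathcal S$. The shrinkage pays for this charge, so one inequality controls both the error and the rank.

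**Lemma 3.** *If in addition $s\le10^{-10}(k-r)/\kappa_f$ and $D\ge17\xi/\mu$, the stage evaluates gradients only at matrices of rank at most $k$, and its output lies within $D/2$ of $X_\star$.*

Since $r_{\rm eff}$ is nondecreasing, Theorem 1 follows by induction on the stages, with $c_1=10^{-10}$. The three lemmas are proved in Appendix B.

### 3.2 Proof outline for the query lower bound

Both lower bounds rotate one cluster into random directions. Suppose that $r_{\rm eff}(D)\ge s>0$. Choose $i$ with $\pi_i\ge s$ and $s\sigma_i^2\le D^2$, and put

$$j=\lceil s\rceil,\qquad\mathcal I=\{i-j+1,\dots,i\},\qquad\Lambda=\operatorname{diag}(\sigma_l)_{l\in\mathcal I},\qquad p=\frac s{8j}\le\frac18 .$$

Then $\sigma_iI\preceq\Lambda\preceq2\sigma_iI$. Let $E_{\mathcal I}$ have columns $(e_l)_{l\in\mathcal I}$. Let $\Omega,\Omega'$ be $n\times j$ frames, that is, matrices with orthonormal columns, supported on the last $n-r$ coordinates. Define

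$$X_\star=\sum_{l\le r,\ l\notin\mathcal I}\sigma_le_le_l^\top+\big(\sqrt{1-p}\,E_{\mathcal I}+\sqrt p\,\Omega\big)\Lambda\big(\sqrt{1-p}\,E_{\mathcal I}+\sqrt p\,\Omega'\big)^\top .$$

This matrix has the prescribed spectrum. Let $X_{\rm init}$ be its upper-left $r\times r$ block, padded with zeros. It does not depend on the frames. The difference $\Delta=X_\star-X_{\rm init}$ is the orthogonal sum of

$$\Delta_1=\sqrt{p(1-p)}\,(\Omega\Lambda E_{\mathcal I}^\top+E_{\mathcal I}\Lambda\Omega'^\top),\qquad\Delta_2=p\,\Omega\Lambda\Omega'^\top.\tag{4}$$

Its norm $\delta$ is also independent of the frames, and

$$s\sigma_i^2/8\le\delta^2=p(2-p)\|\Lambda\|_F^2\le s\sigma_i^2\le D^2.\tag{5}$$

For Theorem 2 we take $\Omega'=\Omega$. The trace of the lower-right block then increases along $\Delta$ by an amount that does not depend on $\Omega$. A gradient pointing along this trace meets the demands of convexity while revealing nothing about $\Omega$. The next lemma builds a loss from this observation.

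**Lemma 4.** *Let $\mathcal M$ be a set of matrices containing a matrix $H$ with $\|H\|_F=1$. Let $\lambda$ be a linear functional with $\lambda(H)=1$. Suppose that $\beta\ge1$, and that $|\lambda(v)|\le\beta\|v\|_F$ whenever $v$ has the form $x-x'$ or $x-tH$, with $x,x'\in\mathcal M$ and $t\in\mathbb R$. Set $K=36\beta^2$ and*

$$\mathcal B_H=\{x:\|x-2H\|_F\le2-1/K\}.$$

*There is a differentiable function $\phi\ge0$, vanishing only at $H$, that satisfies (1) with constants $(1,103K)$ for all pairs in $\mathcal M$. Outside $\mathcal B_H$, it coincides with a function that depends only on $\lambda$ and $\beta$.*

A fixed query falls in $\mathcal B_H$ with exponentially small probability. Appendix C proves the lemma and deduces Theorem 2.

### 3.3 Proof outline for matrix sensing

**Lemma 5.** *If $m\ge C_5nk$, the least-squares loss belongs to $\mathcal F_k(\mu/16,16L)$ with probability $1-O(e^{-cm})$.*

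Theorem 3 follows from this lemma and Theorem 1, with $k=r+\lceil256\kappa_fs/c_1\rceil$ and $\xi=0$.

For Theorem 4 we take $\Omega$ and $\Omega'$ independent. We correlate the design so that $\langle A_i,\Delta_2\rangle$ cancels $\langle A_i,\Delta_1\rangle$ up to an independent Gaussian term. Regression on the tangent space at $X_{\rm init}$ then sees pure noise. Appendix D gives the details.

## 4 Conclusions

We have located, up to universal constants, the initial error at which low-rank matrix estimation passes from Nesterov's rate to exponential query complexity. The conditioning of the loss interacts with the target only through its unresolved clusters of singular values. Several questions remain.

- *Sharp constants.* Our constants are not optimized, and we make no claim about practical performance. The exact boundary for a given spectrum is open.
- *Known designs.* The covariance in Theorem 4 is unknown and depends on $X_\star$. Knowing $\Gamma$ might reduce the sample size needed for efficient recovery.
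- *Other models.* Matrix completion and robust PCA satisfy analogues of (1) only under incoherence. It would be useful to know whether the same effective rank governs them under nonuniform sampling.

## A Technical Lemmas

We use four standard facts.

**(F1)** [Mec19, Chapter 5] Let $\Omega$ be a uniformly random $N\times j$ frame, with $j<N$ and $N\ge3$. If $F$ is 1-Lipschitz in the Frobenius norm, then $\Pr(|F(\Omega)-\mathbb EF|\ge t)\le2e^{-cNt^2}$. Consequently $\|F-\mathbb EF\|_{L^d}\lesssim\sqrt{d/N}$ for $d\ge1$.

**(F2)** [GJ95] Consider the sets $\{A:\varphi(A,w)\ge0\}$ indexed by $w\in\mathbb R^d$, where $\varphi$ is a polynomial of degree at most four in $w$. This class has VC dimension $O(d)$. By the VC inequality, if $m/d$ exceeds a constant, then with probability $1-O(e^{-cm})$ all empirical frequencies from $m$ independent samples are within $1/4$ of their expectations.

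**(F3)** [CP11, Lemma 3.1] The $n\times n$ matrices of rank at most $2k$ and unit Frobenius norm have a $1/4$-net of size $e^{O(nk)}$.

**(F4)** [DS01] For $N\ge m$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

## B Proof for Convergence

### B.1 Proof of Lemma 1

By the Eckart–Young theorem, $\sum_{i>r}\sigma_i(X_{\rm in})^2\le D^2=s\bar\sigma^2$. At most $4s$ of these singular values exceed $\bar\sigma/2$, which proves the rank bound.

Split $X_\star=U_h\Sigma_hV_h^\top+X_{\rm low}$, where the first term contains the singular values that are at least $\bar\sigma$. If $\sigma_i<\bar\sigma$, then $D^2/\sigma_i^2>s$, so (2) forces $\pi_i\le s$. Apply this to the largest index whose singular value lies in $[2^{-l-1}\bar\sigma,2^{-l}\bar\sigma)$. It shows that each such interval, for $l\ge0$, contains at most $s$ singular values. Hence

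$$\|X_{\rm low}\|_*\le2s\bar\sigma=2D^2/\bar\sigma,\qquad\|X_{\rm low}\|_F^2\le2D^2 .$$

Let $R=X_{\rm in}-\bar X$. Then $PX_{\rm in}=R=RQ$ and $\|R\|_{\rm op}\le\bar\sigma/2$. Therefore

$$PU_h\Sigma_h=PX_\star V_h=RQV_h+P(X_\star-X_{\rm in})V_h .$$

Since $\Sigma_h\succeq\bar\sigma I$, this gives $\|PU_h\Sigma_h\|_F\le\frac12\|QV_h\Sigma_h\|_F+D$. The same inequality holds with the two norms exchanged, so both are at most $2D$. The matrix

$$PU_h\Sigma_hV_h^\top Q=(PU_h\Sigma_h)\Sigma_h^{-1}(QV_h\Sigma_h)^\top$$

thus has nuclear norm at most $4D^2/\bar\sigma$ and Frobenius norm at most $2D$. Adding $PX_{\rm low}Q$ yields

$$\|PX_\star Q\|_*\le6D^2/\bar\sigma,\qquad\|PX_\star Q\|_F\le(2+\sqrt2)D.$$

Finally, the orthogonal projection $M\mapsto M-PMQ$ sends $X_\star-X_{\rm in}$ to $X_\star-PX_\star Q-\bar X$, so the latter has norm at most $D$. By orthogonality, $\|X_\star-\bar X\|_F^2\le(1+(2+\sqrt2)^2)D^2\le14D^2$. ∎

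### B.2 Proof of Lemma 2

Expanding the products shows that

$$(1-\tau)B\Sigma^{-1}C^\top-B^+\Sigma^{-1}(C^+)^\top=\tau J.$$

The claimed identity therefore holds with $E=\mathcal H_\theta(J)-J$. Clearly $\|E\|_{\rm op}\le\theta$, $\|E\|_*\le\|J\|_*$ and $\operatorname{rank}\mathcal H_\theta(J)\le\|J\|_*/\theta$.

Since $\|\Sigma^{-1}\|_{\rm op}\le2/\bar\sigma$, every pair $(B,C)$ satisfies $\|B\Sigma^{-1}C^\top\|_*\le(\|B\|_F^2+\|C\|_F^2)/\bar\sigma$. Applying this to the two terms of $J$ gives $\|J\|_*\le(16D^2+4D^2)/\bar\sigma$. ∎

### B.3 Proof of Lemma 3

Write $X_t=\operatorname{mat}(x_t)$, $Y_t=\operatorname{mat}(y_t)$, $Z_t=\operatorname{lin}(z_t)$ and $q_t=\operatorname{rank}N_t$. Set

$$\nu=\frac{26D^2}{\bar\sigma},\qquad A_t=\frac{t(t+1)}{32L},\qquad\Phi_t=A_t\big(f(X_t)-f(X_\star)\big)+\frac12\|Z_t-X_\star\|_F^2 .$$

The parameter choices give

$$A_{t+1}=A_t+a_t,\quad\tau_t=\frac{a_t}{A_{t+1}},\quad La_t\tau_t\le\frac18,\quad\frac{128}\mu\le A_T\le\frac{135}\mu,\quad8T\theta\nu=D^2,\quad b\theta\ge\nu.\tag{6}$$

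All $(B,C)$-components have norm at most $2D$, so Lemma 2 applies to every mixing step. Also $V^\top C_t=0$ and $N_t=PN_tQ$. Hence $B_tV^\top$, $UC_t^\top$ and $N_t$ are mutually orthogonal.

We prove by induction on $t\le T$ that

$$\operatorname{rank}X_t\le k,\qquad\Phi_t+\theta^2\sum_{l\le t}q_l\le7D^2+4t\theta\nu.\tag{7}$$

Lemma 1 gives the case $t=0$.

For any $X$ of rank at most $k$, (1) implies

$$f(X)-f(X_\star)\ge\frac\mu2\|X-X_\star\|_F^2-\xi\|X-X_\star\|_F\ge\frac\mu4\|X-X_\star\|_F^2-\frac{\xi^2}\mu .$$

Since $A_T\xi^2/\mu\le D^2/2$ and $4T\theta\nu=D^2/2$, statement (7) implies

$$\frac{\mu A_t}4\|X_t-X_\star\|_F^2+\theta^2\sum_{l\le t}q_l\le8D^2.\tag{8}$$

At $t=T$ this gives $\|X_T-X_\star\|_F\le D/2$. It remains to prove the induction step, so assume (7) at some $t<T$.

**Step 1: the new points have rank at most $k$.** By (8), $\sum_{l\le t}q_l\le b-1$. By the definition of $\mathcal S$, $q_{t+1}\le b$.

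The third component of each of $y_t$ and $x_{t+1}$ is a linear combination of $N_1,\dots,N_{t+1}$ and at most $T$ matrices $\mathcal H_\theta(J)$. Each of the latter has rank at most $\nu/\theta$. The ranks of $Y_t$ and $X_{t+1}$ are therefore at most

$$r+4s+\frac{T\nu}\theta+2b-1\le r+1+\frac{17D^2}{\theta^2}\le r+1+17(208\cdot65)^2\kappa_fs<k+1 .$$

So (1) applies to all pairs among $X_t,Y_t,X_{t+1},X_\star$.

**Step 2: the accelerated inequality.** Drop the index from $a_t,\tau_t,G_t$, and put $d=\|Z_{t+1}-Z_t\|_F$. By Lemma 2,

$$Y_t=(1-\tau)X_t+\tau(Z_t+E),\qquad X_{t+1}=(1-\tau)X_t+\tau(Z_{t+1}+E'),$$

where $\|E\|_F^2$ and $\|E'\|_F^2$ are at most $\theta\nu\le D^2$. By (6),

$$\frac{LA_{t+1}}2\|X_{t+1}-Y_t\|_F^2\le\frac1{16}(2d^2+8\theta\nu).$$

Apply the upper bound in (1) from $Y_t$ to $X_{t+1}$. Apply the lower bound from $Y_t$ to $X_t$ and to $X_\star$, with weights $A_t$ and $a$. Together these give

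$$A_{t+1}f(X_{t+1})\le A_tf(X_t)+af(X_\star)+\langle aG,Z_{t+1}+E'-X_\star\rangle+\frac{d^2}8+\frac{\theta\nu}2.\tag{9}$$

**Step 3: the gradient term.** Since $G=GVV^\top+UU^\top GQ+PGQ$, we can write

$$aG=(Z_t-Z_{t+1})-W'-W.$$

Here $W'$ is the part removed by $\Pi$, and $W=M-\mathcal S(M)$ with $M=N_t-aPGQ$. We bound the three contributions to (9).

1. The three-point identity and Young's inequality give
$$\langle Z_t-Z_{t+1},Z_{t+1}+E'-X_\star\rangle\le\frac12\|Z_t-X_\star\|_F^2-\frac12\|Z_{t+1}-X_\star\|_F^2-\frac{d^2}4+\theta\nu .$$

2. If $W'\ne0$, it is a positive multiple of $B_{t+1}V^\top+UC_{t+1}^\top$, which then has norm $2D$. Since $PW'Q=0$, Lemma 1 gives $\langle W',X_\star-\bar X\rangle\le D\|W'\|_F$. Hence
$$\langle W',Z_{t+1}+E'-X_\star\rangle\ge\|W'\|_F\,(2D-\|E'\|_F-D)\ge0 .$$

3. We have $W=PWQ$, $\|W\|_{\rm op}\le2\vartheta$ and $\langle W,Z_{t+1}\rangle=\langle W,N_{t+1}\rangle\ge q_{t+1}\vartheta^2$. Lemmas 1 and 2 give $\|PX_\star Q\|_*+\|E'\|_*\le\nu$. Therefore
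$$-\langle W,Z_{t+1}+E'-X_\star\rangle\le-q_{t+1}\vartheta^2+2\vartheta\nu\le-q_{t+1}\theta^2+2\theta\nu .$$
The last step is immediate if $\vartheta=\theta$. Otherwise $q_{t+1}=b$, and $v\mapsto-bv^2+2v\nu$ is decreasing for $v\ge\theta$ because $b\theta\ge\nu$.

Substituting these bounds into (9) yields $\Phi_{t+1}+\theta^2q_{t+1}\le\Phi_t+4\theta\nu$. This proves (7) at time $t+1$. ∎

## C Proof for the Query Lower Bound

Throughout this appendix, $\|\cdot\|$ is the Frobenius norm.

### C.1 Proof of Lemma 4

Put $\varepsilon=1/K$ and $u=u(x)=\langle x,H\rangle$. Define

$$\psi(t)=\int_t^\infty\min\{v,(2-\varepsilon-v)_+\}\,dv,\qquad h(x)=\frac12\|x\|^2-\psi(\|x-2H\|).$$

The radial term is continuously differentiable. Its Hessian eigenvalues $\psi''(t)$ and $\psi'(t)/t$ lie in $[-1,1]$ wherever they exist. Thus $h$ is convex and 2-smooth.

We have $\psi\le1$ and $\psi(t)\le\frac12(2-\varepsilon-t)_+^2$, with equality in the latter for $t\ge1$. Since $\|x-2H\|\ge2-u$, it follows that

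$$h(x)\ge\frac12\|x-uH\|^2,\qquad h(x)\ge\frac12\|x\|^2-1,\qquad h(H)\le\varepsilon.\tag{10}$$

Let $S(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Define

$$w(x)=Kh(x)+u-5\lambda(x)+3,\qquad\phi_1(x)=\frac12\|x-H\|^2+S(w(x)).$$

The function $w$ is convex and $2K$-smooth, and $w(H)\le0$. Hence $\phi_1$ is 1-strongly convex and nonnegative, and it vanishes only at $H$.

**Step 1: smoothness on $\mathcal M$.** For $x\in\mathcal M$, write $\lambda(x)=u+\lambda(x-uH)$. By (10), $u\le\sqrt{2h}+\sqrt2$ and $|\lambda(x-uH)|\le\beta\sqrt{2h}$. Thus

$$w(x)\ge Kh(x)-\frac32\sqrt{2Kh(x)}+3-4\sqrt2 .$$

If $w(x)\le1$, this forces $Kh(x)\le16$. Since $Kh$ is nonnegative and $2K$-smooth, its gradient at such a point has norm at most $8\sqrt K$.

Take $x,x'\in\mathcal M$, and put $v=\sqrt K\|x'-x\|$ and $e=w(x')-w(x)$. For a function $F$, write $\mathcal D_F(x',x)=F(x')-F(x)-\langle\nabla F(x),x'-x\rangle$. Then

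$$\mathcal D_{S\circ w}(x',x)=S'(w(x))\,\mathcal D_w(x',x)+\mathcal D_S(w(x'),w(x)).$$

The first term is at most $v^2$. The second is at most $(e^2/2)\wedge|e|$, and it vanishes if both values of $w$ are at least 1.

Otherwise, expand $w$ at a point where it is below 1. The linear part of $w$ changes by at most $(1+5\beta)\|x'-x\|\le v$, so $|e|\le9v+v^2$. The second term is then at most $50v^2$ if $v\le1$, and at most $10v^2$ if $v>1$. In all cases,

$$\mathcal D_{\phi_1}(x',x)\le\Big(\frac12+51K\Big)\|x'-x\|^2\le\frac{103K}2\|x'-x\|^2 .$$

**Step 2: hiding $H$.** Let

$$g(x)=\frac{K-1}2\|x\|^2-5\lambda(x)+\frac52 .$$

On $\mathcal M$ we have $|\lambda(x)|\le\beta\|x\|$, so $g\ge\frac52-\frac{25}{70}>2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Set

$$\phi=\chi(g)\,\phi_1+1-\chi(g).$$

Then $\phi=\phi_1$ on a neighborhood of $\mathcal M$. Also $\phi\ge0$, with equality only at $H$.

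Outside $\mathcal B_H$ we have $h=\frac12\|x\|^2$. Since $u\ge-\frac12(1+\|x\|^2)$, it follows that $w\ge g$ there. So wherever $\chi(g)\ne0$ outside $\mathcal B_H$, we have $w>1$ and

$$\phi_1(x)=\frac12\|x-H\|^2+w(x)-\frac12=\frac{K+1}2\|x\|^2-5\lambda(x)+3 .$$

Neither this expression nor $g$ involves $H$. ∎

### C.2 Proof of Theorem 2

Take $C_2=10^6$. Use the family of Section 3.2 with $s=C_2k/\kappa_f$ and with $\Omega'=\Omega$ uniformly random. Put

$$H=\Delta/\delta,\qquad\mathcal M=\{(X-X_{\rm init})/\delta:\operatorname{rank}X\le k\},\qquad\gamma=\sum_{l>r}H_{ll}=\frac{p\operatorname{tr}\Lambda}\delta .$$

The number $\gamma$ does not depend on $\Omega$. By (5), $\gamma\ge\sqrt s/8$. Also $\gamma\le\sqrt j\le\sqrt k$, because the lower-right block of $H$ has rank $j$.

Define $\lambda(x)=\gamma^{-1}\sum_{l>r}x_{ll}$. For $x,x'\in\mathcal M$, the lower-right blocks of $x-x'$ and $x-tH$ have rank at most $2k$. Lemma 4 therefore applies with $\beta=\sqrt{2k}/\gamma$, and

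$$103K\le103\cdot36\cdot128\,k/s\le\kappa_f .$$

Hence $f(X)=\mu\delta^2\phi((X-X_{\rm init})/\delta)$ belongs to $\mathcal F_k(\mu,L)$, and $X_\star$ is its unique minimizer.

Next fix a matrix $x$. If $x\in\mathcal B_H$, then $x\ne0$ and $4\langle x,H\rangle\ge\|x\|^2+1/K$. Thus

$$\langle x/\|x\|,H\rangle\ge\frac1{2\sqrt K}.$$

The mean $\mathbb EH$ is $\gamma/(n-r)$ times the identity on the lower-right block, and zero elsewhere. Since $K\gamma^2=72k$ and $n\ge C_2k$,

$$\|\mathbb EH\|=\frac\gamma{\sqrt{n-r}}\le\frac1{4\sqrt K}.$$

By (4) and (5), the map $\Omega\mapsto H$ is 8-Lipschitz. Fact (F1) and $K\le\kappa_f$ now give $\Pr(x\in\mathcal B_H)\le2e^{-c_2n/\kappa_f}$.

Condition on the algorithm's randomness. Run it for at most $q$ queries against the $H$-independent function of Lemma 4. In the rescaled coordinates, its queries and its output form at most $q+1$ points that do not depend on $\Omega$. If none lies in the closed ball $\mathcal B_H$, the run on $f$ is identical. The output then fails, because $\mathcal B_H$ contains every point within $1/2$ of $H$. A union bound completes the proof. ∎

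## D Proof for Matrix Sensing

### D.1 Proof of Lemma 5

Write $\|M\|_m^2=\frac1m\sum_i\langle A_i,M\rangle^2$. It suffices to show that

$$\frac\mu{16}\|M\|_F^2\le\|M\|_m^2\le16L\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le2k.$$

For the lower bound we use the small-ball method [KM15]. Each event $\{\langle A,M\rangle^2\ge\mu\|M\|_F^2/4\}$ has probability at least $1/2$. Writing $M=M_1M_2^\top$ with two $n\times2k$ factors puts these events in the form (F2), with $4nk$ parameters. So each of them holds for at least $m/4$ samples, simultaneously over $M$.

For the upper bound, Gaussian concentration gives $\|M\|_m\le2\sqrt L$ on the net of (F3). Let $\omega$ be the supremum of $\|M\|_m$ over unit matrices of rank at most $2k$. The difference between such a matrix and its nearest net point is an orthogonal sum of two matrices of rank at most $2k$. Hence $\omega\le2\sqrt L+\sqrt2\,\omega/4$, which gives $\omega\le4\sqrt L$. ∎

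### D.2 Proof of Proposition 1

By scaling, assume $L=1$. Let $X_\star=U_\star\Sigma_\star V_\star^\top$ be the compact SVD, and put $H=U_\star V_\star^\top/\sqrt r$. Take

$$A_i=\kappa_f^{-1/2}g_iH+A_i^\perp,$$

where $g_i$ is standard Gaussian and $A_i^\perp$ is an independent standard Gaussian on $H^\perp$. By (F4), with probability $1-O(e^{-cm})$,

$$\|g\|_2^2\le2m,\qquad\Big\|\sum_iv_iA_i^\perp\Big\|_F\ge\frac n2\|v\|_2\quad\text{for all }v\in\mathbb R^m .$$

If $X_\star$ is a minimizer, some $Y=\sum_iv_iA_i$ is a subgradient of the nuclear norm at $X_\star$. Then $\|Y\|_{\rm op}\le1$ and $\langle Y,H\rangle=\sqrt r$. The first condition gives $n\ge\|Y\|_F^2\ge n^2\|v\|_2^2/4$. The second then gives

$$r\le\frac{2m\|v\|_2^2}{\kappa_f}\le\frac{8m}{n\kappa_f},$$

contrary to the assumption on $m$. ∎

### D.3 Proof of Theorem 4

**Step 1: the design.** Use the family of Section 3.2 with $s=m/(c_4n\kappa_f)$ and with independent, uniformly random frames $\Omega,\Omega'$. Let $H_1,H_2$ be $\Delta_1,\Delta_2$ normalized to unit Frobenius norm. Set

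$$\alpha^2=\frac{16}{p\kappa_f}=\frac{128c_4\,jn}m,\qquad\omega=\frac{\|\Delta_1\|_F}{\sqrt{1-\alpha^2}\,\|\Delta_2\|_F}.$$

Since $m\ge nr\ge nj$, we have $\alpha^2\le1/2$ for small $c_4$. By (4), $\omega$ is deterministic and $1\le\omega^2\le4/p$.

Generate one sample as follows. Let $g$ be standard Gaussian. Let $G_1$ have independent standard Gaussian entries outside the lower-right block and zeros inside it. Let $G_2$ be supported on the lower-right block. Its component orthogonal to $H_2$ is an independent standard Gaussian, and

$$\langle G_2,H_2\rangle=\alpha g-\sqrt{1-\alpha^2}\,\langle G_1,H_1\rangle.\tag{11}$$

Put $A=(\sqrt{2\mu}/\alpha)(G_1+\omega G_2)$.

Given the frames, the covariance of $G_1+G_2$ has eigenvalues $1$ and $1\pm\sqrt{1-\alpha^2}$, all in $[\alpha^2/2,2]$. The covariance $\Gamma$ of $A$ therefore satisfies

$$\mu I\preceq\Gamma\preceq\frac{4\mu\omega^2}{\alpha^2}I\preceq LI .$$

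By (11) and the choice of $\omega$,

$$\langle A,\Delta\rangle=\varsigma g,\qquad\varsigma:=\sqrt{2\mu}\,\omega\|\Delta_2\|_F .$$

Thus $y=\langle A,X_{\rm init}\rangle+\varsigma g$, and $\varsigma^2=\langle\Delta,\Gamma\Delta\rangle\ge\mu\delta^2$.

The pair $(A,y)$ is a fixed invertible linear function of $(g,G_1,G_2)$. Define $\mathbb Q$ by applying the same function to independent standard Gaussian $g,G_1,G_2$.

**Step 2: the Hermite expansion.** Let $\zeta=(g,G_1)$, and let $a=(\alpha,-\sqrt{1-\alpha^2}H_1)$, a unit vector. Equation (11) reads $\langle\zeta,a\rangle=\langle G_2,H_2\rangle$. Let $\mathsf h_d$ be the orthonormal Hermite polynomials. Given the frames, every polynomial $\Psi$ of one sample satisfies

$$\mathbb E_{\mathbb P}[\Psi\mid\Omega,\Omega']=\sum_{d\ge0}\mathbb E_{\mathbb Q}\big[\Psi\cdot\mathsf h_d(\langle\zeta,a\rangle)\,\mathsf h_d(\langle G_2,H_2\rangle)\big].$$

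This is immediate on the product Hermite basis in coordinates that include $a$ and $H_2$, and it extends by linearity.

Take the product over the $2m$ samples, average over the frames, and apply Cauchy–Schwarz. Use the identity $\mathbb E_{\mathbb Q}[\mathsf h_d(\langle\zeta,a\rangle)\mathsf h_{d'}(\langle\zeta,\tilde a\rangle)]=\mathbf 1_{d=d'}\langle a,\tilde a\rangle^d$ and its analogue for $G_2$. For $\Psi$ of degree at most $d_0=c_4n^3/m^2$, this gives

$$\frac{(\mathbb E_{\mathbb P}\Psi)^2}{\mathbb E_{\mathbb Q}\Psi^2}\le\sum_{0\le d\le d_0/2}\binom{2m+d-1}d\,\mathbb E\rho^d,\qquad\rho=\big(\alpha^2+(1-\alpha^2)\rho_1\big)\rho_2.\tag{12}$$

Here $\rho_l=\langle H_l,\tilde H_l\rangle$, and tildes refer to an independent copy of the frames.

**Step 3: moments of the overlaps.** We have

$$\rho_1=\frac{\langle\Omega\Lambda,\tilde\Omega\Lambda\rangle+\langle\Omega'\Lambda,\tilde\Omega'\Lambda\rangle}{2\|\Lambda\|_F^2},\qquad\rho_2=\frac{\langle\Omega',\tilde\Omega'\Lambda\tilde\Omega^\top\Omega\Lambda\rangle}{\|\Lambda\|_F^2}.$$

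Fact (F1) gives $\|\rho_1\|_{L^d}\lesssim\sqrt{d/n}$.

As a function of $\Omega'$, the overlap $\rho_2$ has mean zero and Lipschitz constant at most $4\|\tilde\Omega^\top\Omega\|_F/j$. In turn, $\|\tilde\Omega^\top\Omega\|_F$ is 1-Lipschitz in $\Omega$ and has mean at most $j/\sqrt{n-r}$. Two applications of (F1) give $\|\rho_2\|_{L^d}\lesssim(\sqrt d+d/j)/n$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\rho\|_{L^d}\lesssim\frac{\alpha^2(\sqrt d+d/j)}n+\frac{d^{3/2}}{n^{3/2}} .$$

Since $d\le d_0\le m$, the binomial coefficient in (12) is at most $(3em/d)^d$. For $d\ge1$, the $d$-th term is therefore at most

$$\Big[C_6\,c_4\Big(\frac j{\sqrt d}+1\Big)+C_6\frac{m\sqrt d}{n^{3/2}}\Big]^d\le\Big(\frac j{4\sqrt d}+\frac12\Big)^d,$$

provided $c_4$ is small enough.

The terms with $d\ge j^2$ sum to at most $\sum_{d\ge1}(3/4)^d=3$. Each term with $1\le d<j^2$ is at most $(j/\sqrt d)^d\le e^{j^2/(2e)}$, and the term $d=0$ equals 1. The total is at most $j^2e^{j^2/(2e)}+3\le3e^{r^2}$. ∎
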